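\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Fcal}{\mathcal{F}}

\title{Linear Convergence of Conjugate SMO via a Gap Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the Conjugate SMO algorithm for SVM training converges, and that it does so linearly when the kernel matrix is positive definite. The proof compares the largest KKT violation directly with the optimality gap, which makes the subsequence arguments of the original analysis unnecessary. It yields an explicit geometric bound that holds from the first iteration, for both first and second order working sets and without a non-degeneracy assumption. Under that assumption we also show that clipping eventually stops, after which every iteration contracts the error.
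\end{abstract}

\section{Introduction}
\label{sec:intro}

Kernel Support Vector Machines (SVMs) \citep{cortes} are usually trained by applying Sequential Minimal Optimization (SMO) to their dual problem \citep{fan}. An SMO iteration changes just two multipliers, so it is cheap, but many iterations may be needed. To reduce their number, \citet{csmo} developed Conjugate SMO (CSMO), which makes each SMO direction conjugate to the previous search direction and restarts whenever the box constraints clip a step.

Their main theoretical result is that first order CSMO converges linearly if the kernel matrix is positive definite and the optimum is non-degenerate. Its proof, the only one for CSMO that we know of, has four stages. Convergence comes first, from a subsequence argument and two results of \citet{lopez2012}. Next, the bounded multipliers are shown to reach their final values, by adapting Theorem~1 of \citet{lopez2015}. A second subsequence argument then bounds the angle between the SMO direction and the direction to the optimum. Finally, the rate is obtained by adapting Theorems~4 and~5 of \citet{lopez2015}.

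Here we obtain the rate directly, with no prior knowledge of where the iterates go. Let $\Delta$ be the largest violation of the Karush--Kuhn--Tucker (KKT) conditions. An unclipped iteration gains at least a multiple of $\Delta^2$, the gap that remains to be closed is at most a multiple of $\Delta^2$, and unclipped iterations recur at bounded intervals. Each of these facts takes one paragraph to prove. This pattern is familiar from Frank--Wolfe methods \citep{lacoste}, and we trace its ingredients in Section~\ref{sec:earlier}. Our contributions are:
\begin{enumerate}
\item A proof of convergence for any kernel matrix, and of a global linear rate for positive definite ones, that takes nothing from the literature beyond standard SVM duality. It covers both selection rules and allows degenerate optima.
\item A short proof that, for a non-degenerate optimum, only finitely many iterations are clipped. Linear convergence then also holds in its iteration-by-iteration form, with an explicit factor.
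\end{enumerate}
Section~\ref{sec:smo} fixes the notation, derives the gap inequality and reviews earlier work. Section~\ref{sec:csmo} describes CSMO and proves the convergence results, and Section~\ref{sec:disc} discusses their scope.

\section{SVMs and SMO}
\label{sec:smo}

\subsection{The Dual Problem}

Take patterns $X_1,\dots,X_N$, $N\ge2$, with labels $y_i=\pm1$, a feature map $\Phi$ and the kernel matrix $K_{ij}=\Phi(X_i)\cdot\Phi(X_j)$. For a suitable vector $s$, the duals of SV classification and regression both read
\[
\min_\alpha\ \Theta(\alpha)=\tfrac12\,\alpha\cdot Q\alpha-s\cdot\alpha
\quad\text{subject to}\quad 0\le\alpha_i\le C,\quad \sum_i y_i\alpha_i=0,
\]
where $Q_{ij}=y_iy_jK_{ij}$. The primal vector of $\alpha$ is $w=\sum_i\alpha_iy_i\Phi(X_i)$.

We remove the labels by setting $x_i=\alpha_i$ if $y_i=1$ and $x_i=C-\alpha_i$ if $y_i=-1$. With $N_-$ the number of negative labels, the feasible set becomes
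\[
\Pcal=\Big\{x\in[0,C]^N:\ \sum_i x_i=CN_-\Big\}.
\]
The objective $f(x)=\Theta(\alpha)$ is a quadratic with Hessian $K$, which has the same eigenvalues as $Q$, and with gradient $g_i(x)=y_i\nabla\Theta(\alpha)_i$. Writing $\|v\|_K^2=v\cdot Kv$, distances translate as
\[
\|x-x'\|=\|\alpha-\alpha'\|,\qquad \|x-x'\|_K=\|\alpha-\alpha'\|_Q=\|w-w'\|.
\]
We call a coordinate \textbf{free} if it lies strictly between $0$ and $C$.

Fix a dual minimum $\alpha^*$, with image $x^*$, and a primal solution $(w^*,b^*)$. Put
\[
G_i=g_i(x^*)+b^*=y_i\big[\,y_i(w^*\cdot\Phi(X_i)+b^*)-s_i\,\big].
\]
The KKT conditions say that $x_i^*=0$ if $G_i>0$ and that $x^*_i=C$ if $G_i<0$. For $x\in\Pcal$ the coordinates of $x-x^*$ sum to zero, so expanding $f$ at $x^*$ gives
\begin{equation}\label{expansion}
f(x)-f(x^*)=G\cdot(x-x^*)+\tfrac12\|x-x^*\|_K^2,
\qquad G\cdot(x-x^*)=\sum_i|G_i|\,|x_i-x^*_i|.
\end{equation}
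Let $\Hcal=\{i:G_i=0\}$. The \textbf{non-degeneracy condition} of \citet{csmo} is that $i\in\Hcal$ exactly when $x_i^*$ is free.

\subsection{Working Sets and the Gap Inequality}

A pair $(l,u)$ is \textbf{eligible} at $x\in\Pcal$ if $x_l<C$ and $x_u>0$, so that a small positive step along $e_l-e_u$ is feasible; the $e_i$ are the coordinate vectors. An eligible pair is \textbf{violating} if $g_u>g_l$, where $g=g(x)$. By the KKT conditions, $x$ is a minimum exactly when it has no violating pair.

Suppose that $x$ is not a minimum, and let $\Delta(x)>0$ be the largest value of $g_u-g_l$ over the eligible pairs. The \textbf{first order} rule selects a pair $(L,U)$ that attains it. The \textbf{second order} rule \citep{fan} keeps that $L$ and, among the violating pairs $(L,u)$, selects one that maximizes $(g_u-g_L)^2/\|e_L-e_u\|_K^2$. Throughout, a positive number divided by zero is $+\infty$. Let $D>0$ be an upper bound for all the $\|e_l-e_u\|_K^2$; for a Gaussian kernel $D=2$ will do. Since the first order pair is a candidate for the second order rule, under either rule $d=e_L-e_U$ satisfies
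\begin{equation}\label{selection}
g\cdot d<0,\qquad \frac{(g\cdot d)^2}{\|d\|_K^2}\ge\frac{\Delta(x)^2}{D}.
\end{equation}

Now compare $x$ with $x^*$. The positive and negative parts of $x-x^*$ both have total mass $\frac12\|x-x^*\|_1$. Given any $v\in\mathbb{R}^N$, let $u$ maximize $v_i$ among the indices with $x_i>x_i^*$, and let $l$ minimize it among those with $x_i<x_i^*$. Then $x_u>0$ and $x_l<C$, and so
\begin{equation}\label{gap}
v\cdot(x-x^*)\le\tfrac12\|x-x^*\|_1\,(v_u-v_l)\quad\text{for some pair $(l,u)$ eligible at $x$.}
\end{equation}
We call \eqref{gap} the \textbf{gap inequality}. Expanding $f$ at $x$ and taking $v=g$, it gives
\begin{equation}\label{gap2}
f(x)-f(x^*)=g\cdot(x-x^*)-\tfrac12\|x-x^*\|_K^2
\le\tfrac12\Delta(x)\|x-x^*\|_1-\tfrac12\|x-x^*\|_K^2.
\end{equation}

\subsection{Earlier Convergence Results}
\label{sec:earlier}

For plain SMO, \citet{chen} prove an asymptotic linear rate under positive definiteness and non-degeneracy, after identifying the bounded multipliers. That non-degeneracy can be dispensed with for plain SMO is due to \citet{list}. Their analysis of decomposition methods includes both selection rules, and shows that $O(\log(1/\epsilon))$ iterations suffice for accuracy $\epsilon$ in the strictly convex case, and $O(1/\epsilon)$ in general.

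The closest model for our argument is the analysis of pairwise Frank--Wolfe by \citet{lacoste}. They obtain a contraction at every step that is not truncated, and bound the remaining drop and swap steps by a factorial. We borrow both ideas, with \eqref{gap} in place of their pyramidal width estimate. Bounding the gap by a KKT residual times a distance is itself standard; see, for instance, Lemma~4 of \citet{lee}, and \citet{ramesh} for the link between greedy pairs and the $1$-norm.

Two further facts are known, and we prove them again below. That runs of clipped SMO iterations have bounded length is due to \citet{lopez2012}. The transfer of this bound to CSMO through its restarts, and the gain estimate \eqref{gain}, are in \citet{csmo}.

\section{Conjugate SMO}
\label{sec:csmo}

\subsection{Conjugate Directions and Their Gain}

CSMO starts at any $x^0\in\Pcal$. At iteration $k$ it selects $d^k=e_L-e_U$ by either rule, using $g^k=g(x^k)$. If $k=0$ or the previous iteration was clipped, it sets $p^k=d^k$, and we call the iteration \textbf{plain}. Otherwise it sets
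\[
p^k=d^k+\gamma_kp^{k-1},\qquad \gamma_k=-\frac{d^k\cdot Kp^{k-1}}{\|p^{k-1}\|_K^2}.
\]
The new iterate is $x^{k+1}=x^k+\rho_kp^k$, where $\rho_k$ is the smaller of $\rho_k'=-g^k\cdot p^k/\|p^k\|_K^2$ and the largest feasible step. The iteration is \textbf{clipped} if $\rho_k<\rho'_k$. In that case $x^{k+1}_i\in\{0,C\}$ for some $i$ with $p_i^k\ne0$. This is the algorithm of \citet{csmo}, written in the $x$ coordinates.

We run it with zero tolerance. If it stops, it has reached a minimum, so we assume that it never does. We write $\Delta_k=\Delta(x^k)$ and
\[
h_k=f(x^k)-f(x^*)=\Theta(\alpha^k)-\Theta(\alpha^*).
\]

If iteration $k-1$ was unclipped, then $\|p^{k-1}\|_K>0$ and the exact line search gives $g^k\cdot p^{k-1}=0$. Moreover, $\gamma_k$ minimizes $\|d^k+\gamma p^{k-1}\|_K$ over $\gamma$. Thus every iteration, plain or not, has
\[
g^k\cdot p^k=g^k\cdot d^k<0,\qquad \|p^k\|_K\le\|d^k\|_K .
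\]
In particular, $h_k$ never increases. By \eqref{selection}, an unclipped iteration gains
\begin{equation}\label{gain}
h_k-h_{k+1}=\frac{(g^k\cdot p^k)^2}{2\|p^k\|_K^2}\ge\frac{(g^k\cdot d^k)^2}{2\|d^k\|_K^2}\ge\frac{\Delta_k^2}{2D}.
\end{equation}

\subsection{Clipped Iterations}

A clipped iteration may gain very little, so we only count how many can occur in a row.

\begin{proposition}\label{prop:clip}
Among any $M=(N+1)!+1$ consecutive iterations, at least one is unclipped.
\end{proposition}

\begin{proof}
A plain iteration strictly decreases $f$ and moves $(x_L,x_U)$ along a chord of the square $[0,C]^2$ on which the sum of the two coordinates is constant. If it is clipped, it stops at an endpoint of the chord. Either it started inside the chord, and then the number of free coordinates drops, or it started at the other endpoint, and then it just swaps $x_L$ and $x_U$.

Hence, in a run of clipped plain iterations, the points with a given number of free coordinates are distinct permutations of one vector. The run therefore visits at most $(N+1)\,N!$ points and has fewer than $(N+1)!$ iterations. In any run of clipped iterations, all those after the first are plain, so its length is at most $(N+1)!$.
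\end{proof}

\subsection{Convergence of Conjugate SMO}

We begin with an arbitrary kernel matrix. All the statements below hold for both selection rules.

\begin{proposition}\label{prop:conv}
We have $\Theta(\alpha^k)\to\Theta(\alpha^*)$ and $w^k\to w^*$. The sequence $\alpha^k$ has limit points, and all of them are dual minima.
\end{proposition}

\begin{proof}
There are infinitely many unclipped iterations, and $\Delta_k\to0$ along them by \eqref{gain}. Since $h_k\le\frac12NC\Delta_k$ by \eqref{gap2} and $h_k$ is monotone, $h_k\to0$. The rest follows from the compactness of $\Pcal$ and from $\|w^k-w^*\|^2\le2h_k$, which holds by \eqref{expansion}.
\end{proof}

We come to the main result.

\begin{proposition}\label{prop:lin}
Let $Q$ be positive definite with smallest eigenvalue $\lambda$, and set $c=1-4\lambda/(ND)$. Then $0\le c<1$, and the entire CSMO sequence converges linearly to $\alpha^*$: for all $k\ge0$,
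\begin{equation}\label{global}
\frac\lambda2\|\alpha^k-\alpha^*\|^2\le h_k\le c^{\lfloor k/M\rfloor}h_0 .
\end{equation}
\end{proposition}

\begin{proof}
We have $c\ge0$ because $N\ge2$ and $D\ge2\lambda$. With $r=\|x^k-x^*\|$, \eqref{gap2} gives
\begin{equation}\label{pl}
h_k\le\tfrac12\sqrt N\,\Delta_k\,r-\tfrac12\lambda r^2\le\frac{N\Delta_k^2}{8\lambda}.
\end{equation}
Combining this with \eqref{gain},
\begin{equation}\label{contraction}
h_{k+1}\le c\,h_k\quad\text{whenever iteration $k$ is unclipped.}
\end{equation}
By Proposition~\ref{prop:clip}, at least $\lfloor k/M\rfloor$ of the first $k$ iterations are unclipped, and the others do not increase the gap. This proves the right inequality in \eqref{global}. The left one follows from \eqref{expansion}.
\end{proof}

Non-degeneracy has played no role so far. In the SMO literature, however, linear convergence often means that \emph{every} sufficiently late iteration contracts the error. Under the hypotheses of \citet{csmo} we obtain this form as well.

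\begin{proposition}\label{prop:step}
Let $Q$ be positive definite and let the non-degeneracy condition hold. Then every sufficiently late iteration $k$ is unclipped and satisfies
\[
h_{k+1}\le c\,h_k,\qquad \|\alpha^{k+1}-\alpha^*\|_Q\le\sqrt c\;\|\alpha^k-\alpha^*\|_Q .
\]
\end{proposition}

\begin{proof}
By \eqref{global}, $x^k\to x^*$, so $g_u^k-g^k_l\to G_u-G_l$ for each of the finitely many pairs $(l,u)$. Hence there is a $k_0$ such that, for all $k\ge k_0$:
\begin{enumerate}
\item[(a)] $x^k_i$ is free for every $i\in\Hcal$, because $x_i^*$ is;
\item[(b)] the selected pair has $G_U\ge G_L$, because $g_U^k>g_L^k$;
\item[(c)] if iteration $k$ is unclipped, every pair eligible at $x^k$ has $G_u\le G_l$, because $g^k_u-g^k_l\le\Delta_k$ and $\Delta_k\to0$ along the unclipped iterations.
\end{enumerate}
From now on $k\ge k_0$. Let $\Fcal=\{x\in\Pcal: x_i=x_i^*\text{ for all }i\notin\Hcal\}$.

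If iteration $k$ is unclipped, then $x^k\in\Fcal$. Indeed, (c) and the gap inequality with $v=G$ give $\sum_i|G_i|\,|x^k_i-x_i^*|\le0$.

If $x^k\in\Fcal$, then $d^k$ is supported in $\Hcal$. Indeed, on $\Fcal$ a coordinate with $G_i>0$ equals $0$ and one with $G_i<0$ equals $C$. Eligibility thus forces $G_U\le0\le G_L$, and (b) gives $G_U=G_L=0$.

Now suppose that some iteration from $k_0$ on is clipped, and let $k$ be the next unclipped one. It is plain, so $x^k\in\Fcal$ and $p^k=d^k$ is supported in $\Hcal$. These two properties pass from $k$ to $k+1$: they give $x^{k+1}\in\Fcal$, so that $d^{k+1}$, and with it $p^{k+1}$, is supported in $\Hcal$. All later directions are therefore supported in $\Hcal$, where by (a) no coordinate reaches a bound, and no further iteration is clipped.

Thus, for all large $k$, iteration $k$ is unclipped and $x^k\in\Fcal$, whence $h_k=\frac12\|\alpha^k-\alpha^*\|_Q^2$ by \eqref{expansion}. Both inequalities are now \eqref{contraction}.
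\end{proof}

\section{Discussion}
\label{sec:disc}

We have derived the linear convergence of CSMO from the gap inequality \eqref{gap}, the gain estimate \eqref{gain} and a count of swaps. Proposition~\ref{prop:conv} contains Proposition~1 of \citet{csmo}, while Propositions~\ref{prop:lin} and~\ref{prop:step} contain their Proposition~2 in either sense of linear convergence. They also extend it to the second order rule, which is the one used in their algorithm listing.

The angle bound on which the original proof rests, their Proposition~3, is now a by-product. For large $k$ the last proof gives $G\cdot d^k=0$ and $h_k=\frac12\|x^k-x^*\|_K^2$. Hence, with the sign that corresponds to a descent direction, \eqref{selection} and \eqref{pl} yield
\[
(x^*-x^k)\cdot Kd^k=-g^k\cdot d^k\ge\sqrt{1-c}\;\|x^k-x^*\|_K\,\|d^k\|_K .
\]

The analysis has two limitations. First, the window $M$ was chosen for the brevity of its proof and is far too large to predict running times, although it does not enter the eventual factor $c$. Second, everything above remains valid with $\gamma_k=0$, that is, for plain SMO. Like the original analysis, ours shows that conjugate directions preserve linear convergence, but it does not quantify the speed-up that they bring in practice.

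\begin{thebibliography}{10}

\bibitem[Chen et~al.(2006)]{chen}
Chen PH, Fan RE, Lin CJ (2006) A study on SMO-type decomposition methods for support vector machines. IEEE Trans Neural Networks 17(4):893--908

\bibitem[Cortes and Vapnik(1995)]{cortes}
Cortes C, Vapnik V (1995) Support-vector networks. Machine Learning 20(3):273--297

\bibitem[Fan et~al.(2005)]{fan}
Fan RE, Chen PH, Lin CJ (2005) Working set selection using second order information for training support vector machines. Journal of Machine Learning Research 6:1889--1918

\bibitem[Lacoste-Julien and Jaggi(2015)]{lacoste}
Lacoste-Julien S, Jaggi M (2015) On the global linear convergence of Frank-Wolfe optimization variants. In: Advances in Neural Information Processing Systems 28. arXiv:1511.05932

\bibitem[Lee and Yun(2026)]{lee}
Lee J, Yun S (2026) Linear convergence and cycle complexity of safeguarded almost cyclic two-coordinate descent under quadratic growth. arXiv:2612.43460

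\bibitem[List and Simon(2009)]{list}
List N, Simon HU (2009) SVM-optimization and steepest-descent line search. In: Proceedings of the 22nd Conference on Learning Theory (COLT)

\bibitem[L\'opez and Dorronsoro(2012)]{lopez2012}
L\'opez J, Dorronsoro JR (2012) Simple proof of convergence of the SMO algorithm for different SVM variants. IEEE Trans Neural Netw Learning Syst 23(7):1142--1147

\bibitem[L\'opez and Dorronsoro(2015)]{lopez2015}
L\'opez J, Dorronsoro JR (2015) Linear convergence rate for the MDM algorithm for the nearest point problem. Pattern Recognition 48(4):1510--1522

\bibitem[Ramesh et~al.(2023)]{ramesh}
Ramesh AV, Mishkin A, Schmidt M, Zhou Y, Lavington JW, She J (2023) Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm. arXiv:2307.01169

\bibitem[Torres-Barr\'an et~al.(2020)]{csmo}
Torres-Barr\'an A, Ala\'iz CM, Dorronsoro JR (2020) Faster SVM training via Conjugate SMO. arXiv:2003.08719

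\end{thebibliography}

\end{document}
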